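# Localizing Changes in High-Dimensional Regression Without a Partition Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a partition penalty is needed when change points in sparse regression are located by dynamic programming on Lasso residual sums of squares. Existing guarantees use a penalty at least proportional to the sparsity, and reach the optimal localization rate only after a second estimation step. For well-conditioned Gaussian designs and bounded jumps, we show that neither is needed, because the shrinkage of the Lasso already penalizes the partition. With a logarithmic penalty, the unmodified estimator recovers the number of change points and localizes them with an error free of the sparsity. It has the oracle limiting distribution under a signal-to-noise condition that is linear in the sparsity, where earlier two-step methods use a quadratic one. If the regression vectors are separated from zero, the segments are recovered with no partition penalty at all. We also show that the signal-to-noise condition is sharp for this estimator, and that least squares refitting destroys the effect.

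## 1 INTRODUCTION

A standard way to segment a high-dimensional regression is to fit a Lasso on every candidate interval, add up the residual sums of squares, and charge a penalty $\gamma$ per interval. We study this procedure in the form given by Rinaldo, Wang, Wen, Willett and Yu (2021), under the following model.

**Model 1.** The data $\{(x_t,y_t)\}_{t=1}^n\subset\mathbb R^p\times\mathbb R$ satisfy
$$y_t=x_t^\top\beta_t^*+\varepsilon_t,$$
where the $x_t\sim\mathcal N(0,\Sigma)$ and $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are all independent and $\sigma>0$. There are integers $0=\eta_0<\dots<\eta_{K+1}=n$, with $K\ge0$, such that $\beta_t^*=\beta_k$ on $I_k=(\eta_k,\eta_{k+1}]$. The jump sizes are $\kappa_k=\|\beta_k-\beta_{k-1}\|>0$, and the minimal spacing is $\Delta=\min_k|I_k|$.

Analyses of this procedure and its variants include Leonardi and Bühlmann (2016), Rinaldo et al. (2021), Li et al. (2023), Xu et al. (2024) and Qian et al. (2025). They treat the difference between the fitted loss and the loss at the true coefficients as an error that $\gamma$ must dominate. As a result, both $\gamma$ and the localization error grow with the unknown sparsity $d_0$.

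We ask what happens when $\gamma$ is much smaller, or zero. For least squares, $\gamma=0$ leads to complete fragmentation. For the Lasso it does not. Our contributions are as follows.

- A penalty of order $\sigma^2\log(n\vee p)$ suffices for any $d_0$ and $K$. We need no minimal interval length and no upper or lower bound on the nonzero coefficients (Theorem 1).
- Local refinement is unnecessary. The estimator nearly minimizes the criterion of an oracle who knows the regression vectors (Theorem 1 and Corollary 2).
- Even $\gamma=0$ recovers the segments, provided that no $\beta_k$ is too close to zero (Theorem 3).
- The signal-to-noise condition cannot be weakened for this estimator, and refitting makes a penalty of order $\sigma^2d_0$ necessary (Lemma 4).

Throughout, $n\ge3$, $N=n\vee p$, $L=\log N$, and $\|\cdot\|$ is the Euclidean norm. Intervals are intervals of integers. For a set $J$ of times, $X_J$, $y_J$ and $\varepsilon_J$ collect the corresponding rows, and $X_{J,A}$ keeps the columns in $A$. We write $R_J(b)=\|y_J-X_Jb\|^2$.

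## 2 METHODS

### 2.1 The Dynamic Programming Estimator

The estimator of Rinaldo et al. (2021) is
$$\widehat{\mathcal P}\in\operatorname*{arg\,min}_{\mathcal P}\Big\{\sum_{J\in\mathcal P}\mathcal L(J)+\gamma|\mathcal P|\Big\},\tag{1}$$
where $\mathcal P$ ranges over all interval partitions of $(0,n]$ and
$$\mathcal L(J)=R_J(\widehat\beta_J),\qquad \widehat\beta_J=\operatorname*{arg\,min}_{b}\big\{R_J(b)+\lambda\sqrt{|J|\vee L}\,\|b\|_1\big\}.\tag{2}$$
The cuts of $\widehat{\mathcal P}$ are $\widehat\eta_1<\dots<\widehat\eta_{\widehat K}$. We change nothing in (1)–(2) except the tuning parameters.

### 2.2 The Hidden Penalty

Almost surely, $\widehat\beta_J$ is unique and its active columns are linearly independent (Tibshirani, 2013). Let $A$ be its support, $s$ its sign vector, and $v_J$ the least squares fit on $A$. The optimality conditions give the classical identity
$$\mathcal L(J)=R_J(v_J)+Q_J,\qquad Q_J=\tfrac14\lambda^2(|J|\vee L)\,s^\top(X_{J,A}^\top X_{J,A})^{-1}s.\tag{3}$$
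On long intervals $Q_J\asymp\lambda^2|A|$. This is the familiar shrinkage bias of the Lasso (see, e.g., Bellec, 2018). In (1) it is paid once per interval, so it acts as a partition penalty proportional to the fitted sparsity.

This observation does not prove our results. Weak coefficients enter and leave $A$ as the interval changes, and a short interval may pay nothing. The main work is to show that moving an endpoint cannot exploit these changes.

## 3 MAIN RESULTS

### 3.1 Assumptions

**Assumption 1.** For a fixed $M\ge1$, the following hold.

**a.** (Sparsity.) $\|\beta_k\|_0\le d_0$ for all $k$, where $d_0\ge1$.

**b.** (Jumps.) $\kappa\le\kappa_k\le M\sigma$ for all $k$, where $0<\kappa\le\sigma$.

**c.** (Eigenvalues.) The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**d.** (Signal-to-noise ratio.) $\lambda^2\ge C_\lambda\sigma^2L$ and $\kappa^2\Delta\ge C_{\rm SNR}(\lambda^2d_0+\gamma)$.

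The constants $C_\lambda$ and $C_{\rm SNR}$, and $C_\gamma$ below, are sufficiently large and depend only on $M$. Generic positive constants $C,c$ also depend only on $M$. The supports may differ between segments, and $K$ and $\|\beta_k\|$ are unrestricted. We put
$$\vartheta=\Big(\frac{\lambda^2d_0+\gamma}{\kappa^2\Delta}\Big)^{1/2}.$$

### 3.2 Localization Rates

An oracle who knows $\beta_{k-1}$ and $\beta_k$ would locate $\eta_k$ by minimizing
$$W_k(j)=R_{(\eta_{k-1},\eta_k+j]}(\beta_{k-1})+R_{(\eta_k+j,\eta_{k+1}]}(\beta_k)-\|\varepsilon_{I_{k-1}\cup I_k}\|^2,\qquad|j|\le\Delta.\tag{4}$$

**Theorem 1.** *Assume Model 1 and Assumption 1, and let $\gamma\ge C_\gamma\sigma^2L$. With probability at least $1-CN^{-2}$, every solution of (1) has $\widehat K=K$ and satisfies, for all $k$,*
$$|\widehat\eta_k-\eta_k|\le C\sigma^2L/\kappa_k^2,\tag{5}$$
$$W_k(\widehat\eta_k-\eta_k)\le\min_{|j|\le\Delta}W_k(j)+C\vartheta\sigma^2L.\tag{6}$$

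In particular, one may take $\gamma=\lambda^2$ equal to a large multiple of $\sigma^2L$. The tuning then involves none of $d_0$, $K$, $\kappa$ and $\Delta$, and Assumption 1(d) reads $\kappa^2\Delta\gtrsim\sigma^2d_0L$.

**Corollary 2.** *Under the conditions of Theorem 1, for each $k$ and $x>0$,*
$$\mathbb P\big\{\widehat K=K,\ |\widehat\eta_k-\eta_k|\le C\sigma^2\kappa_k^{-2}(x+\vartheta L)\big\}\ge1-2e^{-x}-CN^{-2}.$$
*Let $\omega_k^2=(\beta_k-\beta_{k-1})^\top\Sigma(\beta_k-\beta_{k-1})$. Along any sequence of models with $\vartheta L\to0$ and $\kappa_k/\sigma\to0$,*
$$\sigma^{-2}\omega_k^2(\widehat\eta_k-\eta_k)\xrightarrow{\ d\ }\operatorname*{arg\,min}_{t\in\mathbb R}\{|t|+2\mathbb B(t)\},$$
*where $\mathbb B$ is a two-sided standard Brownian motion.*

We now remove the penalty. If $\beta_k=0$, then $I_k$ can be cut at no cost when $\gamma=0$, so some separation from zero is needed.

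**Theorem 3.** *Assume Model 1 and Assumption 1, and suppose that $\|\beta_k\|\ge\kappa$ for all $k$. Let $\gamma\ge0$, with $\gamma=0$ allowed. With probability at least $1-CN^{-2}$, every solution of (1) has exactly $K+1$ intervals with $\widehat\beta_J\ne0$. Listed in order as $(s_k,e_k]$, $k=0,\dots,K$, they satisfy*
$$|s_k-\eta_k|+|e_k-\eta_{k+1}|\le C\sigma^2L/\kappa^2.$$

### 3.3 Comparisons

The table gives orders of magnitude for $\sigma=1$, independent data and bounded jumps.

| | Penalty $\gamma$ | Error before refinement | Sharpest conclusion |
|---|---|---|---|
| Rinaldo et al. (2021) | $Kd_0^2L$ | $Kd_0^2L/\kappa^2$ | $d_0L/\kappa^2$ after refinement, if $\kappa^2\Delta\gg Kd_0^2L$ |
| Li et al. (2023) | at least $d_0L$ | at least $d_0L/\kappa^2$ | $O_P(\kappa^{-2})$ after refinement, if $\kappa^2\Delta\gg d_0^2L^3$ |
| Xu et al. (2024) | $d_0L$ | $d_0L/\kappa^2$ | limit law after refinement, under a condition at least quadratic in $d_0$ |
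| This paper | $L$ | $L/\kappa^2$ | $O_P(\kappa^{-2})$ and limit law without refinement, if $\kappa^2\Delta\gg d_0L^3$ |

Li et al. (2023) and Xu et al. (2024) take $K$ bounded. They and Qian et al. (2025) also give special treatment to intervals shorter than a threshold that depends on $d_0$. In other respects the earlier results are more general than ours. Rinaldo et al. (2021) allow sub-Gaussian data and larger jumps, Xu et al. (2024) allow temporal dependence, and the algorithms of Li et al. (2023) and Qian et al. (2025) are faster.

Covariance scanning (Cho and Li, 2026) adapts to sparsity by a different route. Its effective noise level includes the size of the regression vectors, which plays no role here. Qian et al. (2024) show that in-sample losses can fail when the Lasso is tuned by cross-validation. Our results concern a conservative $\lambda$ and are compatible with theirs.

### 3.4 Lower Bounds

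In the sparse regime, $\sigma^2d_0\log p$ is the order of the minimax detection lower bound of Cho and Li (2026, Theorem 1). The next lemma concerns the estimator (1) itself.

**Lemma 4.** *In Model 1, let $\Sigma$ be the identity, let $n$ be even, and let $\lambda^2\ge C_\lambda\sigma^2L$ and $n\sigma^2\ge C(\lambda^2d_0+\gamma)$. Suppose that the $\beta_k$ have a common support of size $d_0\ge1$, on which their entries have absolute value at least $\sigma$.*

*(a) Let $K=1$, $\eta_1=n/2$, $\gamma\ge C_\gamma\sigma^2L$ and $\kappa_1^2n\le c(\lambda^2d_0+\gamma)$. With probability at least $1-CN^{-2}$, $\widehat{\mathcal P}$ has no cut in $[n/4,3n/4]$.*

*(b) Let $K=0$ and $\gamma\le\sigma^2d_0/2$, and replace $\mathcal L(J)$ in (1) by the refitted loss $R_J(v_J)$. Then $\widehat K\ge1$ with probability at least $1-CN^{-2}-e^{-d_0/16}$.*

By (a), the signal strength required in Theorem 1 is sharp up to a constant, for every permitted tuning. For the choice $\lambda^2\asymp\sigma^2d_0L$ of Rinaldo et al. (2021), the factor $d_0^2$ in their condition is therefore real. By (b), it is the shrinkage that makes a small $\gamma$ possible.

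Lemma 4 of Rinaldo et al. (2021) asserts a minimax localization lower bound of order $d_0\sigma^2/\kappa^2$. For $d_0\gg L$ this conflicts with (5), and also with the refined rates in the table. Its proof compares two mixtures using only the observations between the two candidate locations. This step fails because the other observations carry information about the shared random coefficient vector.

## 4 DISCUSSION

The bias of the Lasso supplies the sparsity-dependent penalty that previous analyses add by hand. Our proof uses Gaussianity in an essential way, especially in Lemmas 7 and 12. We do not know whether the results extend to all sub-Gaussian designs or to unbounded jumps. The constants are not optimized, and we report no numerical experiments.

---

# Supplementary Materials

## A PROOF OF THEOREM 1

### A.1 Sketch of the Proofs

By scaling, we take $\sigma=1$. Put $D=d_0+\gamma/\lambda^2$ and $\nu=\lambda\sqrt{D/\Delta}=\vartheta\kappa$. Then $\nu\le\vartheta$ and $DL/\Delta\le\nu^2$. Generic constants do not depend on $C_\lambda$, $C_\gamma$ or $C_{\rm SNR}$, which are chosen last. Thus $L/\lambda^2$ and $\vartheta$ are as small as we need.

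Let $\bar\beta_t=\widehat\beta_{I_k}$ for $t\in I_k$, and define the additive benchmark
$$\bar R(J)=\sum_{t\in J}(y_t-x_t^\top\bar\beta_t)^2.$$
We show that no interval of $\widehat{\mathcal P}$ beats this benchmark by more than $CL$. On short intervals, the hidden penalty pays for any improvement in fit (Lemma 9). For long intervals, we give the extra observations a weight $w\in[0,1]$ and differentiate in $w$ (Proposition 13). The derivative is controlled without a union bound over active sets (Lemma 12). Finally, a comparison on nested windows avoids any dependence on $K$.

For a set $A$ of coordinates we write $a=|A|\vee1$. Given also an interval $J$, we write $\phi=\min\{|A|L,\ |J|\vee L\}$.

### A.2 Large Probability Events

Each lemma in this subsection holds, simultaneously for all the objects it mentions, with probability at least $1-CN^{-2}$. We call the intersection of these events $\mathcal G$.

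**Lemma 5.** *(a) Let $J$ be a union of at most two intervals. Let $\mathcal V$ be spanned by the coordinate vectors in a set $A$ and by at most three consecutive $\beta_k$. For $f_t=\alpha\varepsilon_t+x_t^\top v$ and $f'_t=\alpha'\varepsilon_t+x_t^\top v'$ with $v,v'\in\mathcal V$,*
$$\Big|\sum_{t\in J}f_tf_t'-|J|\,\mathbb Ef_1f_1'\Big|\le C\big(\sqrt{|J|aL}+aL\big)\big(\mathbb Ef_1^2\,\mathbb Ef_1'^2\big)^{1/2},$$
*where the expectations hold the coefficients fixed.*

*(b) For intervals with $|J|\ge CL$ and all $v$, $\|X_Jv\|\ge c\sqrt{|J|}\|v\|-C\sqrt L\|v\|_1$.*

*(c) For intervals $J$ and $v\in\{\beta_k,\pm(\beta_k-\beta_{k-1})\}$,*
$$\|\varepsilon_J+X_Jv\|^2-\|\varepsilon_J\|^2\ge c|J|\min\{\|v\|^2,1\}-CL.$$

*Proof.* An $m\times r$ standard Gaussian matrix $Y$ satisfies $\|Y^\top Y-mI\|_{\rm op}\le C(\sqrt{m(r+x)}+r+x)$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 4.6.1). Taking $r\le a+4$, $x=CaL$ and a union bound gives (a).

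Part (b) is Theorem 1 of Raskutti et al. (2010), whose failure probability for one interval is $Ce^{-c|J|}$. Part (c) follows from Markov's inequality, a union bound and
$$\mathbb E\exp\big[-\tfrac14\{(\varepsilon_t+x_t^\top v)^2-\varepsilon_t^2\}\big]=(1+v^\top\Sigma v/4)^{-1/2}.\qquad\square\tag{7}$$

By (a), $\|X_{J,A}\|_{\rm op}^2\le C(|J|+aL)$. With $A$ the support of $\widehat\beta_J$, identity (3) therefore gives, for intervals of every length,
$$Q_J\ge c(\lambda^2/L)\,\phi.\tag{8}$$

For $J=(s,e]$ and $s<\eta_k<e$, let $h_k=\min\{\eta_k-s,\ e-\eta_k,\ \lfloor\Delta/2\rfloor\}$. With $k$ ranging over these change points, set
$$H(J)=\sum_k\kappa_k^2h_k,\qquad J^\dagger=\bigcup_k(\eta_k-h_k,\eta_k+h_k].$$

**Lemma 6.** *Let $J$ be an interval, let $v$ be supported on $A$, and put $\mu_t=x_t^\top(\beta_t^*-v)$. Then*
$$R_J(v)\ge\|\varepsilon_J\|^2+\tfrac12\|\mu_J\|^2-C(\phi+L),\qquad\|\mu_{J^\dagger}\|^2\ge cH(J)-C(\phi+L).$$

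*Proof.* Given the design, $\mu_J$ lies in a subspace of dimension at most $|A|+1$ determined by $(J,A)$. Let $\Pi$ project onto it. Then $2|\langle\varepsilon_J,\mu_J\rangle|\le\frac12\|\mu_J\|^2+2\|\Pi\varepsilon_J\|^2$. Chi-square tails and a union bound give $\|\Pi\varepsilon_J\|^2\le C\min\{aL,|J|+L\}$. This proves the first claim.

For the second, pair $t=\eta_k+1-i$ with $t'=\eta_k+i$, for $1\le i\le h_k$. The pairs are disjoint, and
$$\mu_t+\mu_{t'}=(x_t+x_{t'})^\top\Big(\frac{\beta_{k-1}+\beta_k}2-v\Big)+\zeta_t,\qquad\zeta_t=\frac{(x_{t'}-x_t)^\top(\beta_k-\beta_{k-1})}2.$$
The $\zeta_t$ are independent Gaussians with variances of order $\kappa_k^2\le M^2$. They are independent of all the sums $x_t+x_{t'}$.

Given these sums, the vector of first terms lies in a subspace of dimension at most $|A|+1$, with projection $\Pi'$. Hence $2\|\mu_{J^\dagger}\|^2\ge\|\zeta\|^2-\|\Pi'\zeta\|^2$. As before, $\|\Pi'\zeta\|^2\le C(\phi+L)$. Finally, $\mathbb Ee^{-\|\zeta\|^2}\le e^{-cH(J)}$, so $\|\zeta\|^2\ge cH(J)-CL$ for all $J$ with the required probability. $\square$

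Together with (3) and (8), Lemma 6 gives
$$\mathcal L(J)\ge\|\varepsilon_J\|^2+cH(J)-CL.\tag{9}$$

**Lemma 7.** *Let $I=I_k$ and let $J\subset I$ be an interval. For all $f,f'$ in the span of $\varepsilon_I$, $X_I\beta_k$, $X_I\widehat\beta_I$ and the columns of $X_{I,A}$,*
$$\Big|\langle f_J,f'_J\rangle-\frac{|J|}{|I|}\langle f,f'\rangle\Big|\le C\,\frac{\sqrt{|J|aL}+aL}{|I|}\,\|f\|\,\|f'\|.$$

*Proof.* Multiply $(X_I,\varepsilon_I)$ on the left by an independent uniformly distributed orthogonal matrix $O$. This preserves the law of the data and the value of $\widehat\beta_I$, and it rotates the span by $O$. Now condition on the original data.

For a fixed unit vector $f$, $Of$ is a normalized Gaussian vector. So $\|(Of)_J\|^2$ is within $C(\sqrt{|J|x}+x)/|I|$ of $|J|/|I|$ with probability at least $1-Ce^{-x}$. This follows from chi-square tails if $x\le|I|/16$, and is trivial otherwise. Take $x=CaL$ and a union bound over $k$, $J$, $A$ and a $1/4$-net of the unit sphere of the span. $\square$

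### A.3 Auxiliary Lemmas

We work on $\mathcal G$. A *configuration* is a triple of disjoint sets $(E_0,E_1,E_2)$. Here $E_0$ is an interval in some $I_k$. Each of $E_1,E_2$ is a possibly empty union of at most two intervals, contained in one of $I_{k-1},I_k,I_{k+1}$.

Write $m_i=|E_i|$ and $X_i=X_{E_i}$. Let $\theta_i$ be the regression vector on $E_i$, with $\theta_i=\theta_0$ if $E_i$ is empty, and put $\delta_i=\|\theta_i-\theta_0\|$. For $w\in[0,1]$, consider minimizing
$$R_{E_0}(b)+wR_{E_1\cup E_2}(b)+2\tau\|b\|_1.\tag{10}$$

**Lemma 8.** *Fix $\Gamma\ge1$, on which the constants of this lemma may depend. Suppose that*
$$m_0\ge C_\Gamma DL,\qquad m_1+m_2\le\Gamma m_0,\qquad m_1\delta_1^2+m_2\delta_2^2\le\Gamma\lambda^2D,\qquad m_0\le4\tau^2/\lambda^2\le(1+\Gamma)m_0.$$
*Then (10) has a unique minimizer $b$, with $\|b\|_0\le CD$ and $\|b-\theta_0\|\le C\lambda\sqrt{D/m_0}$. Moreover, $E=E_0\cup E_1\cup E_2$ satisfies $|\mathcal L(E)-\|\varepsilon_E\|^2|\le C\lambda^2D$.*

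*Proof.* Multiply the rows in $E_1\cup E_2$ by $\sqrt w$, and write the resulting data as $y=X\theta_0+\varepsilon+\zeta$. Lemma 5(a) gives $\|\zeta\|^2\le C\lambda^2D$ and $\|X^\top\varepsilon\|_\infty\le\tau/2$. Put $h=b-\theta_0$ and $U=\sqrt{m_0}\|h\|/(\lambda\sqrt D)$. The optimality conditions yield
$$\|Xh\|^2+\tau\|h\|_1\le\|\zeta\|^2+4\tau\sqrt{d_0}\|h\|\le C\lambda^2D(1+U).$$
Lemma 5(b) on $E_0$ now gives $U\le C\sqrt{1+U}+C\sqrt{DL/m_0}\,(1+U)$. So $U\le C$ when $C_\Gamma$ is large.

On the support $A$ of $b$, the entries of $X^\top(\zeta-Xh)$ have absolute value at least $\tau/2$. Thus $|A|\tau^2\le C(m_0+aL)\lambda^2D$, which gives $|A|\le CD$. Two minimizers have the same fitted values and a $CD$-sparse difference, so they coincide by Lemma 5(a).

For the last claim, take $w=1$ and $2\tau=\lambda\sqrt{|E|}$, and expand $\|\varepsilon+\zeta-Xh\|^2$. We have $|\langle\varepsilon,Xh\rangle|\le\tau\|h\|_1/2\le C\lambda^2D$, and $|\langle\varepsilon,\zeta\rangle|\le C\lambda^2D$ by Lemma 5(a). $\square$

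Apply Lemma 8 to $(I_k,\emptyset,\emptyset)$. The vector $f=X_{I_k}(\beta_k-\widehat\beta_{I_k})$ then satisfies $\|f\|^2+|\langle f,f+2\varepsilon_{I_k}\rangle|\le C\nu^2|I_k|$. By Lemma 7, every interval $J\subset I_k$ satisfies
$$\|f_J\|^2\le C\nu^2(|J|+L),\qquad\big|\bar R(J)-\|\varepsilon_J\|^2\big|\le C\vartheta(\kappa^2|J|+L).\tag{11}$$

**Lemma 9 (Short intervals).** *There is $\epsilon\in(0,1/4)$, depending only on $M$, with the following property. If an interval $J$ meets at most three segments and $|J\cap I_k|<\epsilon|I_k|$ for all $k$, then*
$$\mathcal L(J)\ge\bar R(J)+cH(J)+Q_J/4-CL.$$

*Proof.* Let $A$ be the support of $\widehat\beta_J$ and $v=v_J$. Fix a segment $I=I_k$ meeting $J$. Put $J'=J\cap I$, $h=v-\widehat\beta_I$ and $r=y_I-X_I\widehat\beta_I$. Then
$$R_{J'}(v)-\bar R(J')=\|X_{J'}h\|^2-2\langle r_{J'},X_{J'}h\rangle.$$
We claim that
$$2\langle r_{J'},X_{J'}h\rangle\le\tfrac12\|X_{J'}h\|^2+C\epsilon Q_J+C(\phi+L).\tag{12}$$

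Fix a large constant $C_2$. If $|J'|\le C_2aL$, then (11) gives $\|r_{J'}\|^2\le C(|J'|+L)\le C(\phi+L)$, and (12) follows.

Otherwise $\phi=|A|L$. Lemmas 5(a) and 7 give
$$c|I|\|h\|^2\le\|X_Ih\|^2\le2(|I|/|J'|)\|X_{J'}h\|^2.$$
The optimality conditions on $I$ give
$$\langle r,X_Ih\rangle\le\tfrac12\lambda\sqrt{|I|}\,\big(\|v\|_1-\|\widehat\beta_I\|_1\big)\le\tfrac12\lambda\sqrt{|I||A|}\,\|h\|.$$
Since $\|r\|^2\le C|I|$, Lemma 7 yields
$$\langle r_{J'},X_{J'}h\rangle\le C\big(\lambda\sqrt{\epsilon|A|}+\sqrt{aL}\big)\|X_{J'}h\|.$$
By (8), $\lambda^2|A|\le CQ_J$, so (12) holds in this case too.

Sum over the at most three parts, use (3), and choose $\epsilon$ small. This gives
$$\mathcal L(J)\ge\bar R(J)+\tfrac12\sum_{t\in J}\{x_t^\top(v-\bar\beta_t)\}^2+Q_J/2-C(\phi+L).$$
Restrict the sum to $J^\dagger$. By Lemma 6 and (11), it is at least $(c-C\vartheta^2)H(J)-C(\phi+L)$. Finally, (8) absorbs $C\phi$ into $Q_J/4$. $\square$

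**Lemma 10 (Coarse localization).** *There is a constant $C_1\ge1$ such that every $J=(s,e]\in\widehat{\mathcal P}$ satisfies*
$$\kappa_k^2\min\{\eta_k-s,\ e-\eta_k\}\le C_1\lambda^2D\qquad\text{whenever }s<\eta_k<e.$$

*Proof.* Take $\Gamma=1$ and $m_*=\lceil C_\Gamma DL\rceil$. Then $m_*<\Delta$ and $M^2m_*\le\lambda^2D$. Call $\eta_k$ deep if the minimum above is at least $m_*$. Only deep points need attention, so suppose there are $q\ge1$ of them.

Cut $J$ at all deep points. Each resulting interval either is homogeneous with length at least $m_*$, or consists of a whole segment and fewer than $m_*$ adjacent points. Lemma 8 applies to each. Optimality of $\widehat{\mathcal P}$ and (9) give $H(J)\le Cq\lambda^2D$.

If $q\ge3$, at least $q/3$ points have $h_k=\lfloor\Delta/2\rfloor$, which contradicts Assumption 1(d). Hence $H(J)\le C\lambda^2D$. By the same assumption no $h_k$ equals $\lfloor\Delta/2\rfloor$, and the claim follows. $\square$

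The distances in Lemma 10 are at most $C_1\vartheta^2\Delta<\epsilon\Delta$. In particular, each interval of $\widehat{\mathcal P}$ meets at most three segments.

### A.4 Adding Observations to a Lasso Fit

Call a configuration *regular* if
$$m_0\ge\epsilon|I_k|,\qquad m_1+m_2\le|I_k|,\qquad m_1\delta_1^2+m_2\delta_2^2\le2C_1\lambda^2D.$$
Lemma 8 then applies with $\Gamma=\max\{1/\epsilon,2C_1\}$. Put
$$m(w)=m_0+w(m_1+m_2),\qquad\tau=\tfrac12\lambda\sqrt{m(w)},\qquad\Xi=\nu\sum_{i=1}^2\big\{m_i(\delta_i+\nu)+\sqrt{m_iL}+L\big\}.$$
Let $b(w)$ minimize (10). This path joins $\widehat\beta_{E_0}$ to $\widehat\beta_{E_0\cup E_1\cup E_2}$. Garrigues and El Ghaoui (2008) used such paths for computation.

For any $b$, define
$$r_i=y_{E_i}-X_ib,\qquad\rho_i=\|r_i\|^2,\qquad\xi_i=X_i^\top r_i,\qquad G=X_0^\top X_0+wX_1^\top X_1+wX_2^\top X_2,$$
$$\rho=\rho_0+w\rho_1,\qquad T=\xi_0+w\xi_1,\qquad Z=T+w\xi_2,\qquad\chi=\xi_1-(\rho_1/\rho)T.$$
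Unless stated otherwise, these are evaluated at $b(w)$. If $b(w)$ has support $A$ and signs $s$, then $Z_A=\tau s$. Let $u$ equal $G_{AA}^{-1}Z_A$ on $A$ and zero elsewhere, and put $Q=u^\top Z$.

On $\mathcal G$, Lemmas 5(a) and 8 show that $|A|\le CD$, that the eigenvalues of $G_{AA}$ are of order $m_0$, and that
$$Q\asymp\lambda^2|A|,\quad\|u\|\le C\nu,\quad|\rho_0-m_0|\le C\nu m_0,\quad\rho_i\le Cm_0,\quad\|\xi_{i,A}\|\le C\nu m_0.\tag{13}$$
The last bound uses $m_i\delta_i\le C\lambda\sqrt{m_0D}\le C\nu m_0$.

In the next two lemmas, a regular configuration and a weight $w\in(0,1)$ are fixed. Their conclusions hold on $\mathcal G$ outside an event of probability $CN^{-20}$.

**Lemma 11.** *We have $|\rho_1+\rho_2-R_{E_1\cup E_2}(\theta_0)|\le C\Xi$. Also, $\rho_i\le C\{m_i+L+\nu^2(m_1+m_2)\}$ for $i=1,2$.*

*Proof.* Let $b'$ minimize $R_{E_0}(b)+2\tau\|b\|_1$, and use primes for quantities evaluated at $b'$. This vector is independent of the data on $E_1\cup E_2$, and $\|b'-\theta_0\|\le C\nu$ on $\mathcal G$. Let $\|\xi\|_*$ be the largest inner product of $\xi$ with a $CD$-sparse unit vector. Conditionally on $b'$, Bernstein's inequality, applied coordinatewise for $\xi_i'$, gives
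$$|\rho_1'+\rho_2'-R_{E_1\cup E_2}(\theta_0)|\le C\Xi,\qquad\rho_i'\le C(m_i+L),$$
$$\|\xi_i'\|_*\le Cm_i(\delta_i+\nu)+C\sqrt{DL(m_i+L)}.$$

Put $h=b(w)-b'$ and $\xi'=\xi_1'+\xi_2'$. Monotonicity of the subdifferential of the $\ell_1$ norm gives $h^\top Gh\le w\langle\xi',h\rangle$. Since $h$ is $CD$-sparse, $\|h\|\le C\|\xi'\|_*/m_0$. Therefore
$$\|X_1h\|^2+\|X_2h\|^2\le\langle\xi',h\rangle\le C\|\xi'\|_*^2/m_0\le C\nu^2(m_1+m_2+L).$$
Both claims follow from $r_i=r_i'-X_ih$. $\square$

**Lemma 12.** *If $E_1$ and $A$ are nonempty, then*
$$|u^\top\chi|\le C\lambda\sqrt{a/m_0}\,\Big\{\rho_1\big(\delta_1+\sqrt{aL/m_0}\big)+\sqrt{\rho_1L}\Big\}.$$
*The same holds with $E_1$ and $E_2$ interchanged.*

The last term in braces has no factor $\sqrt a$, which a uniform bound over $u$ would introduce. The proof changes variables through the optimality conditions. This device comes from the Kac–Rice formula (Azaïs and Wschebor, 2009), and Zhou (2014) used it to obtain the sampling density of the Lasso.

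*Proof.* **Step 1: a fixed vector.** Fix $A$ with $1\le|A|<m_0$, a sign vector $s$, and a nonrandom $b$ supported on $A$. For $i=0,1$, put
$$g_i=\theta_i-b,\qquad\sigma_i^2=1+g_i^\top\Sigma g_i,\qquad\pi_i=\Sigma g_i/\sigma_i^2,\qquad\Sigma_i=\Sigma-\sigma_i^2\pi_i\pi_i^\top.$$
Note that $\Sigma/\sigma_i^2\preceq\Sigma_i\preceq\Sigma$. Let $P_i$ project onto the orthogonal complement of $r_i$. Given $r_i$, the vector $\xi_i$ is $\mathcal N(\rho_i\pi_i,\rho_i\Sigma_i)$ and is independent of $P_iX_i$.

Let $\mathcal F_b$ be generated by $r_0,r_1,P_0X_0,P_1X_1,T$ and the data on $E_2$. Put
$$\Omega=\rho_0\Sigma_0+w^2\rho_1\Sigma_1,\qquad T^\circ=T-\rho_0\pi_0-w\rho_1\pi_1.$$
Given $\mathcal F_b$, the vector $\chi$ is Gaussian, with covariance at most $M\rho_1I$ and mean
$$\mu=\frac{\rho_0\rho_1}{\rho}(\pi_1-\pi_0)+\rho_1\big(w\Sigma_1\Omega^{-1}-\rho^{-1}I\big)T^\circ.\tag{14}$$

Substituting $\xi_0=\rho_0T/\rho-w\chi$ and $\xi_1=\rho_1T/\rho+\chi$ shows that $G=\widetilde G+\varpi\chi\chi^\top$, where $\varpi=w^2/\rho_0+w/\rho_1$ and
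$$\widetilde G=X_0^\top P_0X_0+wX_1^\top P_1X_1+wX_2^\top X_2+TT^\top/\rho.$$
Both $\widetilde G$ and $Z$ are $\mathcal F_b$-measurable. When $\widetilde G_{AA}$ is invertible, let $\widetilde u=\widetilde G_{AA}^{-1}Z_A$, padded with zeros. The rank-one update formulas give
$$\det G_{AA}=Y\det\widetilde G_{AA},\qquad u^\top\chi=\widetilde u^\top\chi/Y,\qquad Y=1+\varpi\chi_A^\top\widetilde G_{AA}^{-1}\chi_A.\tag{15}$$

Let $\mathcal B$ be the open set of pairs $(b,\text{data})$ on which $\rho_0,\rho_1>0$, $\widetilde G_{AA}$ is invertible, and
$$|\widetilde u^\top(\chi-\mu)|>\sqrt{80M\rho_1L}\,\|\widetilde u\|.$$
Its conditional probability is at most $2N^{-40}$. Conditionally, $Y$ is one plus a sum of squared Gaussian variables, so $\mathbb E(Y^2\mid\mathcal F_b)\le3\,\mathbb E(Y\mid\mathcal F_b)^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E(1_{\mathcal B}\det G_{AA}\mid\mathcal F_b)\le\sqrt6\,N^{-20}\,\mathbb E(\det G_{AA}\mid\mathcal F_b).\tag{16}$$

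**Step 2: the fitted vector.** Let $\mathcal U$ be the open set on which $\operatorname{sign}(b_A)=s$ and $\|Z_{A^c}(b)\|_\infty<\tau$. Let $b^\star$ be the solution of $Z_A(b)=\tau s$ supported on $A$.

Given the design, each $b_j^\star$ with $j\in A$ and each $Z_j(b^\star)$ with $j\notin A$ is a nondegenerate Gaussian variable. Here we use that any $|A|+1\le m_0$ columns are almost surely independent. Thus $1_{\mathcal U}$ is almost surely locally constant in $b$ at $b^\star$. Its value there is the indicator of the event $\mathcal C_{A,s}$ that $b(w)$ has signed support $(A,s)$.

Let $\varphi_t$ be the uniform density on the ball of radius $t$ in $\mathbb R^A$. For a set $\mathcal S$ of pairs, define
$$\mathcal I_t(\mathcal S)=\int_{\mathbb R^A}1_{\mathcal S}(b,\text{data})\,\varphi_t\big(Z_A(b)-\tau s\big)\det G_{AA}\,db.$$
Since $Z_A(b)-\tau s=-G_{AA}(b-b^\star)_A$, this is an average of $1_{\mathcal S}$ over a shrinking neighborhood of $b^\star$. Bounded convergence gives $\mathbb E\mathcal I_t(\mathcal U)\to\mathbb P(\mathcal C_{A,s})$ as $t\to0$.

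For fixed $b$, the factor $1_{\mathcal U}\varphi_t(Z_A(b)-\tau s)$ is $\mathcal F_b$-measurable. Tonelli's theorem and (16) therefore give
$$\mathbb E\mathcal I_t(\mathcal U\cap\mathcal B)\le\sqrt6\,N^{-20}\,\mathbb E\mathcal I_t(\mathcal U).$$
Since $\mathcal B$ is open, Fatou's lemma yields
$$\mathbb P\{\mathcal C_{A,s},\ (b(w),\text{data})\in\mathcal B\}\le\sqrt6\,N^{-20}\,\mathbb P(\mathcal C_{A,s}).$$
The events $\mathcal C_{A,s}$ are disjoint, so these failure probabilities sum to at most $\sqrt6N^{-20}$.

**Step 3: the remaining terms.** Now take $b=b(w)$ and work on $\mathcal G$. By (13),
$$\widetilde G_{AA}\succeq X_{0,A}^\top X_{0,A}-\xi_{0,A}\xi_{0,A}^\top/\rho_0\succeq(c-C\nu^2)m_0I.$$
Hence $\|\widetilde u\|\le C\lambda\sqrt{a/m_0}$. Also $\|\pi_1-\pi_0\|\le C\delta_1$, since $g\mapsto\Sigma g/(1+g^\top\Sigma g)$ is Lipschitz.

Let $\mathcal V$ be spanned by $\theta_0$, $\theta_1$ and the coordinate vectors in $A$. With coefficients held fixed, a residual $r_t$ on $E_i$ is uncorrelated with $x_t^\top v-r_t\pi_i^\top v$. Lemma 5(a) thus gives
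$$|v^\top(\xi_i-\rho_i\pi_i)|\le C\big(\sqrt{m_iaL}+aL\big)\|v\|,\qquad v\in\mathcal V,\quad i=0,1.\tag{17}$$

Each $\Sigma^{-1}\Sigma_i=I-g_i\pi_i^\top$ maps $\mathcal V$ into itself, and hence so does $\Omega^{-1}\Sigma_1$. The vector $v=(w\Omega^{-1}\Sigma_1-\rho^{-1}I)\widetilde u$ therefore lies in $\mathcal V$, and $\|v\|\le C\|\widetilde u\|/m_0$. By (14) and (17),
$$|\widetilde u^\top\mu|\le C\rho_1\|\widetilde u\|\big(\delta_1+\sqrt{aL/m_0}\big).$$
Combine this with Step 2 and with $|u^\top\chi|\le|\widetilde u^\top\chi|$, which follows from (15). $\square$

**Proposition 13.** *With probability at least $1-CN^{-2}$, the following hold.*

*(a) Every regular configuration satisfies*
$$|\mathcal L(E_0\cup E_1\cup E_2)-\mathcal L(E_0)-R_{E_1\cup E_2}(\theta_0)|\le C\Xi.$$

*(b) Every interval $B\subset I_k$ with $|B|\ge\epsilon|I_k|$ satisfies $\mathcal L(B)\ge\bar R(B)-CL$. If also $\|\beta_k\|\ge\kappa$ and $|B|\le|I_k|/2$, then $c\lambda^2$ may be added to the right side.*

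*Proof.* **Step 1: differentiation.** Work on $\mathcal G$. For $h=b(w')-b(w)$, monotonicity of the subdifferential gives
$$h^\top G(w')h\le|w'-w|\,|\langle\xi_1+\xi_2,h\rangle|+|\tau(w')-\tau(w)|\,\|h\|_1.$$
Since $h$ is $CD$-sparse, the path is Lipschitz.

At each fixed $w$, the inactive optimality constraints are almost surely strict, as in Step 2 of Lemma 12. The signed support is then locally constant. By Fubini's theorem, almost surely we may differentiate $Z_A=\tau s$ at almost every $w$, which gives
$$\dot b_A=G_{AA}^{-1}\Big(\xi_1+\xi_2-\frac{m_1+m_2}{2m(w)}Z\Big)_A.\tag{18}$$

There are at most $Cn^{10}$ configurations. By Fubini's theorem, Markov's inequality and a union bound, outside an event of probability $CN^{-8}$ the following is true. For every regular configuration, Lemmas 11 and 12 hold except on a set of weights of measure at most $N^{-2}$. By (13), the integrands below are at most $Cn$ in absolute value. The exceptional weights thus contribute at most $C/n\le C\nu$, which both bounds absorb.

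**Step 2: part (a).** By (18),
$$\frac d{dw}(\rho_0+w\rho_1+w\rho_2)=\rho_1+\rho_2-2u^\top(\xi_1+\xi_2)+\frac{m_1+m_2}{m(w)}Q.$$
The last term is at most $C\nu^2(m_1+m_2)\le C\Xi$. Since $\xi_1=\rho_1T/\rho+\chi$, (13) and Lemmas 11 and 12 give
$$|u^\top\xi_1|\le C\nu\big\{\rho_1(\delta_1+\nu)+\sqrt{\rho_1L}\big\}\le C\Xi.$$
The same holds for $\xi_2$. Apply Lemma 11 to $\rho_1+\rho_2$ and integrate over $[0,1]$.

**Step 3: part (b).** Take $(E_0,E_1,E_2)=(B,I_k\setminus B,\emptyset)$, where we may assume $B\ne I_k$. Then $Z=T$ and $\delta_1=0$. As $w$ runs from $0$ to $1$, $\rho_0$ runs from $\mathcal L(B)$ to $\bar R(B)$.

If $A$ is empty, then $\dot\rho_0=0$. Otherwise put $\psi=m_1/m_0$ and $\alpha=\rho_1/\rho-m_1/\{2m(w)\}$. By (18), $\dot b_A=G_{AA}^{-1}(\chi+\alpha T)_A$. Since $\dot\rho_0=-2\xi_0^\top\dot b$ and $\xi_0=\rho_0T/\rho-w\chi$,
$$\dot\rho_0=-2\frac{\rho_0}\rho\alpha Q-2\Big(\frac{\rho_0}\rho-w\alpha\Big)u^\top\chi+2w\,\chi_A^\top G_{AA}^{-1}\chi_A.\tag{19}$$

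Lemmas 5(a) and 11 give $|\rho_1-m_1|\le m_1/20+CL$. Hence $\rho\le1.1\,m(w)$ and $\alpha\ge(m_1/3-CL)/m(w)$. Also $\rho_0/\rho\ge c$ and $Q\le Cm_0$. The first term of (19) is therefore at most $-c\psi a\lambda^2+CL$.

Since $|w\alpha|\le1$, Lemma 12 bounds the second term by
$$C\big(\psi a\lambda\sqrt L+\sqrt{\psi a\lambda^2L}+L\big).$$

For the third term, we have $\|\chi_A\|^2\le C(m_1+L)aL$. If $m_1\le aL$, this follows from $\|\xi_{1,A}\|^2\le CaL\rho_1$ and (13). If $m_1>aL$, it follows from (17), because $\pi_0=\pi_1$ and so $\chi=(\xi_1-\rho_1\pi_1)-\rho_1T^\circ/\rho$. The third term is thus at most $C\psi aL+CL$.

For large $C_\lambda$, these bounds give
$$\dot\rho_0\le-c\psi\lambda^2|A|+CL.$$
Integration proves the first claim. Under the additional conditions, $\psi\ge1$, and $A$ is never empty because $\|b(w)-\beta_k\|\le C\nu<\kappa$. This proves the second claim. $\square$

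### A.5 Completion of the Proof

From now on we work on the intersection of the events above, and the argument is deterministic.

**Step 1: a lower bound for each estimated interval.** We show that every $J\in\widehat{\mathcal P}$ satisfies
$$\mathcal L(J)\ge\bar R(J)+cH(J)-CL.\tag{20}$$
By Lemma 9, we may assume that $B=J\cap I_k$ has $|B|\ge\epsilon|I_k|$ for some $k$. Let $E_1,E_2$ be the parts of $J$ on either side of $B$, and let $E=E_1\cup E_2$.

By Lemma 10, $(B,E_1,E_2)$ is regular and $H(J)=m_1\delta_1^2+m_2\delta_2^2$. So $\Xi\le C\vartheta(H(J)+L)$. Proposition 13 gives
$$\mathcal L(J)\ge\bar R(B)+R_E(\beta_k)-C\vartheta H(J)-CL.$$
Lemma 5(c) and (11) give $R_E(\beta_k)\ge\bar R(E)+cH(J)-CL$. This proves (20).

**Step 2: moving the endpoints of a segment.** Let $J=(s,e]$ satisfy
$$F:=\kappa_k^2|s-\eta_k|+\kappa_{k+1}^2|e-\eta_{k+1}|\le2C_1\lambda^2D.$$
If $k=0$ we require $s=0$, and if $k=K$ we require $e=n$; the corresponding term is then zero. Apply Proposition 13(a) twice with $E_0=J\cap I_k$, once to reach $J$ and once to reach $I_k$. This gives
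$$\big|\{\mathcal L(J)-R_J(\beta_k)\}-\{\bar R(I_k)-\|\varepsilon_{I_k}\|^2\}\big|\le C\vartheta(F+L).\tag{21}$$
Lemma 5(a) gives $R_J(\beta_k)\le\|\varepsilon_J\|^2+C(F+L)$. Using (11) on the symmetric difference of $J$ and $I_k$, we obtain
$$\mathcal L(J)\le\bar R(J)+C(F+L).\tag{22}$$

**Step 3: nested windows.** Let $\widetilde\eta_k$ be an endpoint of $\widehat{\mathcal P}$ nearest to $\eta_k$. Put $F_k=\kappa_k^2|\widetilde\eta_k-\eta_k|$ for $1\le k\le K$, and $F_k=0$ otherwise. By Lemma 10, $F_k\le C_1\lambda^2D$ and $|\widetilde\eta_k-\eta_k|<\Delta/4$. In particular, the $\widetilde\eta_k$ are strictly increasing.

For $0\le i<j\le K+1$, the window $(\widetilde\eta_i,\widetilde\eta_j]$ consists of $j-i+q$ intervals of $\widehat{\mathcal P}$, with $q\ge0$. Compare them with the partition of the window at $\eta_{i+1},\dots,\eta_{j-1}$. In (20) and (22) the additive benchmark cancels, so optimality gives
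$$c\sum_{i<k<j}F_k+(\gamma-CL)q\le C(F_i+F_j)+CL(j-i).\tag{23}$$
For large $C_\gamma$, the term in $q$ is nonnegative.

We now use the hole-filling device of Widman (1971). Fix $k$ and let $S_l=\sum_{|k'-k|\le l}F_{k'}$. Take $i=(k-l-1)\vee0$ and $j=(k+l+1)\wedge(K+1)$ in (23). This gives $S_l\le C(S_{l+1}-S_l)+CL(l+1)$, and therefore
$$S_l\le\frac C{C+1}S_{l+1}+L(l+1).$$
The sequence $S_l$ is bounded, so iterating yields $F_k=S_0\le C'L$.

Next take $j=i+1$ in (23). This gives $(\gamma-CL)q\le C''L$, so $q=0$ for large $C_\gamma$. Thus $\widehat K=K$, $\widehat\eta_k=\widetilde\eta_k$, and (5) holds.

**Step 4: the oracle criterion.** By Lemma 5(c), there is $C_3\ge C'$ such that $W_k(j)>0=W_k(0)$ whenever $\kappa_k^2|j|>C_3L$. For any other $j$, move the cut $\widehat\eta_k$ to $\eta_k+j$. Apply (21) to the two affected intervals. The resulting value of (1) equals $W_k(j)$ plus a quantity not depending on $j$, up to an error $C\vartheta L$. Optimality of $\widehat\eta_k$ proves (6). $\square$

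## B PROOF OF COROLLARY 2

By (7), $\exp\{-W_k(j)/4+c\kappa_k^2|j|\}$ is a supermartingale on each side of zero. By the maximal inequality, with probability at least $1-2e^{-x}$ we have $W_k(j)\ge4c\kappa_k^2|j|-4x$ for all $|j|\le\Delta$. By (6), $W_k(\widehat\eta_k-\eta_k)\le C\vartheta L$. This proves the first claim.

The two sides of $W_k$ are independent random walks. Their increments are distributed as $\omega_k^2g^2+2\omega_kg\varepsilon$, where $g$ and $\varepsilon$ are independent standard Gaussians. Under the stated conditions, $\omega_k\to0$ and $\omega_k^2\Delta\to\infty$. By Donsker's theorem and the law of large numbers, $W_k(\lfloor t/\omega_k^2\rfloor)$ converges weakly to $|t|+2\mathbb B(t)$ in the uniform norm on compact sets.

The limit almost surely has a unique minimizer. The rescaled estimator is tight by the first claim, and is an $o_P(1)$-minimizer by (6). The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives the result. $\square$

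## C PROOF OF THEOREM 3

Everything before (23) holds for all $\gamma\ge0$. Consider a window $(\widetilde\eta_i,\widetilde\eta_j]$, and divide its intervals into three types. An interval $J$ is *null* if $\widehat\beta_J=0$. A non-null interval is *major* if it contains more than half of some $I_k$, and *minor* otherwise.

There are at most $j-i$ major intervals, and each satisfies (20).

For a minor interval, (20) holds with $c\lambda^2$ added. If the interval is short in the sense of Lemma 9, this follows from that lemma and (8), since $\phi\ge L$. Otherwise it follows by using the second claim of Proposition 13(b) in Step 1 of Section A.5. Let $q'$ be the number of minor intervals.

Let $J_0$ be the union of the null intervals. Their total loss is $\|y_{J_0}\|^2$, however many there are. The set $J_0$ splits into at most $2(j-i+1)+q'$ intervals, each inside one segment. For such an interval $J'\subset I_k$, Lemma 5(c) and (11) give
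$$\|y_{J'}\|^2\ge\bar R(J')+c\,\ell_k|J'|-CL,\qquad\ell_k=\min\{\|\beta_k\|^2,1\}\ge\kappa^2.$$
Since $\kappa_k^2\le C(\ell_{k-1}+\ell_k)$, summing yields
$$\|y_{J_0}\|^2\ge\bar R(J_0)+c\kappa^2|J_0|+c\sum_{J\text{ null}}H(J)-CL(j-i+q').$$

Use the same competing partition as in (23), and drop the term $\gamma q\ge0$. We obtain
$$c\sum_{i<k<j}F_k+(c\lambda^2-CL)q'+c\kappa^2|J_0|\le C(F_i+F_j)+CL(j-i).$$
The iteration following (23) again gives $F_k\le CL$. Taking $j=i+1$ then gives $q'=0$ and $|J_0|\le CL/\kappa^2<\Delta/4$.

Each window $(\widetilde\eta_i,\widetilde\eta_{i+1}]$ therefore contains exactly one non-null interval. Its endpoints are within $CL/\kappa^2$ of $\eta_i$ and $\eta_{i+1}$. $\square$

## D LOWER BOUNDS

*Proof of Lemma 4.* Let $S$ be the common support, and put $\kappa_1=0$ in part (b). Lemmas 5 and 6 and inequality (8) do not use the signal-to-noise condition, so they remain available.

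We first show that the Lasso selects exactly $S$ on $(0,n]$ and on its two halves, using the witness construction of Wainwright (2009). Let $J$ be one of these intervals, and put $\tau=\lambda\sqrt{|J|}/2$ and $s=\operatorname{sign}(\beta_{0,S})$. Define $b$, supported on $S$, by
$$b_S=(X_{J,S}^\top X_{J,S})^{-1}(X_{J,S}^\top y_J-\tau s).$$
Lemma 5(a) gives $\|b-\beta_0\|\le C(\lambda\sqrt{d_0/n}+\kappa_1)<1$, so $b_S$ has signs $s$. The residual $r$ is independent of $X_{J,S^c}$, and $\|r\|^2\le Cn$. Hence $\|X_{J,S^c}^\top r\|_\infty\le C\sqrt{nL}<\tau$ with probability at least $1-CN^{-2}$. On this event $b=\widehat\beta_J$.

**Part (a).** We claim that every interval $J$ satisfies
$$\mathcal L(J)-\|\varepsilon_J\|^2\ge\min\{0.2\lambda^2d_0,\ c|J|\}-CL.\tag{24}$$
Let $A$ be the support of $\widehat\beta_J$. By (3), (8) and Lemma 6, the left side is at least $0.9Q_J+\frac12\|\mu_J\|^2-CL$, where $\mu_t=x_t^\top(\beta_t^*-v_J)$. Fix a large constant $C_4$. There are three cases.

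- If $|J|\le C_4aL$, then $Q_J\ge\phi\ge|J|/C_4-L$.
- If $|J|>C_4aL$ and $S\subset A$, Lemma 5(a) gives $Q_J\ge0.9\lambda^2d_0/4$.
- If $|J|>C_4aL$ and $S\not\subset A$, then $\|\beta_k-v_J\|\ge1$ for $k=0,1$. Lemma 5(a), applied to the longer of $J\cap I_0$ and $J\cap I_1$, gives $\|\mu_J\|^2\ge|J|/4$.

This proves (24). Now take a partition with a cut in $[n/4,3n/4]$, and sum (24) on each side of that cut. Since $n\ge C\lambda^2d_0$ and $\gamma\ge C_\gamma L$, its objective value is at least
$$\|\varepsilon\|^2+0.4\lambda^2d_0+1.5\gamma.$$
By (3), exact selection and Lemma 5(a), the partition with no cuts has objective value at most
$$R_{(0,n]}(\beta_0)+Q_{(0,n]}+\gamma\le\|\varepsilon\|^2+C(n\kappa_1^2+L)+0.3\lambda^2d_0+\gamma.$$
This is strictly smaller under the assumptions of (a).

**Part (b).** On the event of exact selection, cutting at $n/2$ replaces one least squares fit on $S$ by two. The decrease in residual sum of squares between these nested linear models is a $\chi^2_{d_0}$ variable. It exceeds $d_0/2\ge\gamma$ with probability at least $1-e^{-d_0/16}$. In that case the partition with no cuts is not optimal. $\square$
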